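\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mM}{\mathcal{M}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\textbf{\Large FORGETFUL STEADY STATES OF PARTICLE SYSTEMS WITH POSITIVE RATES: GIBBS PROPERTIES AND R\'{E}NYI DIVERGENCE RATES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent \textbf{\large ABSTRACT:}
Anantharam characterized the R\'enyi divergence rates between stationary finite state Markov chains in terms of relative entropy rates, and asked how far this extends to other stationary processes. We study this question for the steady states of translation invariant, finite range dynamics on $\Z^d$, in discrete or continuous time, with a finite alphabet and strictly positive single-site update probabilities. Neither reversibility nor weak interaction is assumed.

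We prove that the R\'enyi divergence per site of the time $t$ law from a steady state, maximized over the initial configuration, has a large time limit that is the same for all orders $\alpha\in[1,\infty]$. Call the steady state forgetful if this limit is zero. This holds for all attractive systems with a unique steady state and for all systems whose boxes mix in sublinear time, and it is necessary for the steady state to be Gibbs. We show that a forgetful steady state is weak Gibbs for a continuous potential. It therefore satisfies the process level large deviation principle, and between any two forgetful steady states the R\'enyi divergence rates exist and obey Anantharam's formula.

In one dimension we prove more. If copies of the system driven by the same noise synchronize exponentially fast, then the steady state is a Gibbs measure. In two dimensions this is false.

\section{Introduction}

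In equilibrium statistical mechanics the probability of a configuration is given by an energy. The existence of relative entropy rates, of R\'enyi divergence rates and of large deviation rate functions then follows from the existence of the pressure. A nonequilibrium steady state is specified only as an invariant law of a local Markov dynamics, and no energy is supplied with it. Whether it nevertheless has a Gibbsian description is an old question, see \cite[Chap.~IV]{Lig} and \cite{Ku,LS,LMS,EFS}.

Our starting point is a paper of Anantharam \cite{An}. Building on \cite{Sha} and motivated by \cite{ACD}, it expresses R\'enyi divergences of all orders as extrema of combinations of two relative entropies, and does the same for the divergence rates of stationary finite state Markov chains. It closes by asking what survives for more general stationary processes, where even the defining limits may fail to exist \cite[App.~A.5.2]{EFS}. Such limits are known to exist for measures satisfying decoupling inequalities \cite{Pf,CJPS} and for hidden Markov models under regularity conditions \cite{Fuh}. Nonequilibrium steady states are a central class for which such inequalities are not known in general. For $d=1$ they are stationary processes in the usual sense.

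The closest earlier results on steady states are the following. They are Gibbs in the perturbative regime of high noise \cite{LMS,MV}. For attractive systems, Lebowitz and Schonmann \cite{LS} obtained large deviations for the particle density from correlation inequalities. Le Ny and Redig \cite{LR} obtained large deviations for Glauber evolutions at a fixed finite time. To the best of our knowledge, the weak Gibbs property, the existence of all the divergence rates, and the process level large deviation principle were not known for general nonreversible steady states outside perturbative regimes, even assuming exponential ergodicity.

We establish all three, for systems with positive rates, whenever the relative entropy per site with respect to the steady state relaxes to zero uniformly in the initial configuration. The main step is to show that this relaxation, which concerns typical configurations, automatically controls every configuration, however unlikely. In one dimension, under exponential synchronization, this control is strong enough to yield the Gibbs property itself.

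Section \ref{sec:Setup} fixes the notation. The results valid in every dimension are stated in Section \ref{sec:Statement}, discussed in Section \ref{sec:Discussion}, and proved in Sections \ref{sec:P1}--\ref{sec:P3}. The one-dimensional result is stated in Section \ref{sec:One} and proved in Section \ref{sec:P4}. Section \ref{sec:End} lists what remains open. Two auxiliary lemmas and a counterexample are proved in appendices.

\section{Setup}\label{sec:Setup}

Let $S=\{1,\dots,q\}$ with $q\ge2$, and $\Omega:=S^{\Z^d}$. Let $\mM$ be the set of probability measures on $\Omega$ invariant under the shifts $\tau_i$, $i\in\Z^d$. Distances in $\Z^d$ are in the maximum norm. We write $\Lambda=\Lambda_n:=\{0,\dots,n-1\}^d$, $N:=n^d$, and $S_nf:=\sum_{i\in\Lambda_n}f\circ\tau_i$. For a measure $\mu$, its marginal on $\Lambda_n$ is $\mu_n$, the probability of the pattern $y_A$ on a finite set $A$ is $\mu(y_A)$, and $\mu(f):=\int f\,d\mu$. Lipschitz constants refer to the unnormalized Hamming distance, and $W(\pi,\pi')$ is the least expected Hamming distance over couplings of $\pi$ and $\pi'$. Terms $o(N)$ refer to $n\to\infty$ with all times fixed, and are uniform in the configurations involved.

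Relative entropy is denoted $D$. For strictly positive distributions on a finite set we normalize the R\'enyi divergence as in \cite{An}:
\[
R_\alpha(\nu\|\theta):=\frac1{\alpha(\alpha-1)}\log\sum_y\nu(y)^\alpha\theta(y)^{1-\alpha},\qquad \alpha\in\mathbb R\setminus\{0,1\}.
\]
Put $D_\alpha:=\alpha R_\alpha$ for $1<\alpha<\infty$, $D_1:=D$, and $D_\infty(\nu\|\theta):=\log\max_y\nu(y)/\theta(y)$. Then $D_\alpha$ is nondecreasing in $\alpha$ and quasiconvex in its first argument \cite{EH}. We will use the elementary variational inequality
\begin{equation}\label{eq:DV}
\log\theta(e^g)\ge\pi(g)-D(\pi\|\theta).
\end{equation}
For elements of $\mM$, the rates are $D(\mu\|\nu):=\lim_nD(\mu_n\|\nu_n)/N$ and $R_\alpha(\nu\|\theta):=\lim_nR_\alpha(\nu_n\|\theta_n)/N$, when the limits exist.

A \emph{system} is given by an integer range $r\ge1$ and a rule $p(a|u)$, which is a probability distribution in $a\in S$ for each $u\in S^{[-r,r]^d}$. \textbf{Throughout, the rule is strictly positive}, say $p(a|u)\ge2\delta>0$. Each site has a clock. When it rings, the site draws a new symbol from $p(\cdot|u)$, where $u$ is the pattern around it just before the ring. In \emph{discrete time} all clocks ring at times $1,2,\dots$ and the draws are conditionally independent, so the system is a probabilistic cellular automaton. In \emph{continuous time} the clocks are independent Poisson processes of rate one. After rescaling time, this covers every translation invariant finite range particle system with single-site transitions whose rates are all positive. We treat both cases together, and put $b:=(2r+1)^d$ and $c:=\log(2/\delta)$.

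Let $P_t(x,\cdot)$ be the law at time $t$ starting from $x\in\Omega$, and $\pi^x_{t,n}$ its marginal on $\Lambda_n$. Times are positive integers unless the context says otherwise. A \emph{steady state} is a $\nu\in\mM$ invariant under the dynamics. At least one exists. A \emph{realization} of the rule is a measurable map $\Psi$ such that $\Psi(u,U)$ has law $p(\cdot|u)$ when $U$ is uniform on $[0,1]$. Attaching independent uniform marks to the rings, a realization constructs the processes $X^x_t$ started from all $x$ on one probability space.

We may regard each ring as being, with probability $q\delta$, a \emph{reset}, which writes a uniform symbol without reading $u$. The other outcomes, ``not a reset, and $a$ is written'', have probabilities $p(a|u)-\delta\ge\delta$. Requiring the last ring at each site of $A$ to be a suitable reset gives
\begin{equation}\label{eq:Lower}
P_t(x,y_A)\ge(\delta/2)^{|A|}=e^{-c|A|}.
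\end{equation}
The same bound then holds for steady states.

For a steady state $\nu$ and $\alpha\in[1,\infty]$ define
\[
\Delta_\alpha(\nu):=\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \frac1N\sup_{x\in\Omega}D_\alpha(\pi^x_{t,n}\|\nu_n).
\]
The supremum is nonincreasing in $t$, because $P_{t+s}(x,\cdot)$ is a mixture of the $P_t(z,\cdot)$. We call $\nu$ \emph{forgetful} if $\Delta_1(\nu)=0$.

A measure $\nu\in\mM$ is \emph{Gibbs} if it satisfies the DLR equations for a shift invariant interaction $\Phi$ with $\sum_{A\ni0}\|\Phi_A\|_\infty<\infty$, see \cite{Ge}. It is \emph{weak Gibbs} if there is a continuous $\phi:\Omega\to\mathbb R$ with
\begin{equation}\label{eq:WG}
\sup_{y\in\Omega}\,\bigl|\log\nu(y_{\Lambda_n})-S_n\phi(y)\bigr|=o(N).
\end{equation}

\begin{rem}
Condition \eqref{eq:WG} is the notion used in thermodynamic formalism, see \cite{Cu}. It concerns all configurations, and should not be confused with the existence of an almost surely convergent interaction.
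\end{rem}

\section{Statement of the main results in every dimension}\label{sec:Statement}

\begin{thm}\label{thm:Main}
For every steady state $\nu$ of every system, $\Delta_\alpha(\nu)$ has the same value for all $\alpha\in[1,\infty]$. If $\nu$ is forgetful, then it is weak Gibbs. \hfill$\Box$
\end{thm}

To state criteria for forgetfulness, let
\[
w(t):=\limsup_{n\to\infty}\frac1N\sup_{x,x'}W(\pi^x_{t,n},\pi^{x'}_{t,n}).
\]
Call the system \emph{$\bar d$-ergodic} if $\inf_tw(t)=0$. This says that any two copies can be coupled to disagree at a small fraction of sites. Convergence of this kind was studied by Steif \cite{St}. Call the system \emph{attractive} if $p(\cdot|u)$ is stochastically increasing in $u$. Say that \emph{boxes mix in sublinear time} if there are times $t_\ell=o(\ell)$ with $\sup_{x,x'}\|\pi^x_{t_\ell,\ell}-\pi^{x'}_{t_\ell,\ell}\|_{TV}\to0$ as $\ell\to\infty$.

\begin{thm}\label{thm:Criteria}
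\begin{enumerate}
\item[(a)] Every steady state of a $\bar d$-ergodic system is forgetful.
\item[(b)] A system is $\bar d$-ergodic if it is attractive and has a unique steady state, or if its boxes mix in sublinear time.
\item[(c)] Every steady state that is Gibbs is forgetful. \hfill$\Box$
\end{enumerate}
\end{thm}

The next result extends \cite[Thm.~2]{An} to forgetful steady states. The existence of the limits is part of the conclusion.

\begin{thm}\label{thm:Var}
Let $\nu$ and $\theta$ be forgetful steady states of two systems on $\Omega$.
\begin{enumerate}
\item[(a)] The rates $D(\mu\|\nu)$ and $D(\mu\|\theta)$ exist for all $\mu\in\mM$, and $R_\alpha(\nu\|\theta)$ exists for all $\alpha\in\mathbb R\setminus\{0,1\}$. If $\alpha>1$ or $\alpha<0$, then
\begin{equation}\label{eq:Var}
R_\alpha(\nu\|\theta)=\max_{\mu\in\mM}\Bigl(\frac1\alpha D(\mu\|\theta)-\frac1{\alpha-1}D(\mu\|\nu)\Bigr).
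\end{equation}
If $0<\alpha<1$, the same holds with $\min$ in place of $\max$.
\item[(b)] Under $\nu$, the empirical field $L_n:=\frac1N\sum_{i\in\Lambda_n}\delta_{\tau_iy}$ satisfies the large deviation principle in the weak topology, with speed $N$ and good rate function equal to $D(\cdot\|\nu)$ on $\mM$ and $\infty$ elsewhere.
\item[(c)] If the system of $\nu$ is $\bar d$-ergodic, then $D(\mu\|\nu)=0$ only for $\mu=\nu$, and $R_\alpha(\nu\|\theta)\to D(\nu\|\theta)$ as $\alpha\to1$. \hfill$\Box$
\end{enumerate}
\end{thm}

\section{Discussion}\label{sec:Discussion}

For steady states of systems with positive rates, Theorems \ref{thm:Main} and \ref{thm:Criteria} give
\[
\text{Gibbs}\ \Longrightarrow\ \text{forgetful}\ \Longrightarrow\ \text{weak Gibbs}.
\]
So the hypothesis excludes no Gibbs steady state. In particular it allows phase coexistence, as in the stochastic Ising model at low temperature. The first implication cannot be reversed. Appendix \ref{app:Example} gives a system on $\Z^2$ that reaches its steady state exactly in two steps, although that steady state is not Gibbs. Nor is the weak Gibbs property a formal consequence of locality: its analog for finite range quantum equilibrium states was recently disproved \cite{Pe,We}.

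Theorem \ref{thm:Criteria}(b) requires no rate of convergence in the attractive case. It applies, for instance, to Toom's majority rule at every positive noise level at which the rule is attractive and the steady state is unique. Without attractiveness, it applies to every exponentially ergodic system, in the sense that $\|\pi^x_{t,\ell}-\nu_\ell\|_{TV}\le C\ell^{C}e^{-\gamma t}$ for some $C,\gamma>0$ and all $x,\ell,t$.

The difficulty in Theorem \ref{thm:Main} is an exchange of limits. Isolating a box from its surroundings for time $t$ changes log-probabilities by order $t$ times the surface area. This makes the time $t$ law nearly multiplicative, but gives nothing at $t=\infty$. On the other hand, convergence to the steady state does not directly control events of probability $e^{-cN}$, which may be realized by an atypical history. We resolve this by observing that the best log-probability of reaching a given pattern is monotone in time and stays in $[-cN,0]$. It is therefore almost constant over some long time window. Concentration of measure shows that during this window the typical evolution does almost as well as the optimal one, and to the typical evolution we can apply \eqref{eq:DV}.

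\section{Proof of Theorem \ref{thm:Main}}\label{sec:P1}

We need to allow each site its own rule, still of range $r$ and bounded below by $2\delta$. The \emph{history} of a site records its ring times in $(0,t]$, which rings are resets, and the symbols written. A \emph{constraint} at a site is an event determined by its history and its initial symbol. It is \emph{$a$-feasible} if it has probability at least $a$ whenever the other sites are made to follow prescribed trajectories. Thus $\{X_t(i)=y_i\}$ is $\delta/2$-feasible.

\begin{lem}\label{lem:Local}
There is $\kappa_0=\kappa_0(d,r,\delta)\ge1$ with the following property. Impose $a$-feasible constraints at finitely many sites. Change the rule, the initial symbol and the constraint at one site, keeping $a$-feasibility. Then the logarithm of the probability that all constraints hold changes by at most $\kappa_0(t+\log(1/a))$.
\end{lem}

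The proof is in Appendix \ref{app:Local}. Put $\kappa:=\kappa_0(1+c)$.

For $B\subset\Z^d$, let $\partial B$ be the set of sites of $B$ within distance $r$ of its complement. To \emph{cut} $B$ is to give the sites of $\partial B$ the uniform rule. Then $B$ evolves on its own, with a transition function that we denote $P^B_t$. Disjoint cut sets evolve independently. If $B_1,\dots,B_J$ partition $\Lambda$, Lemma \ref{lem:Local} gives
\begin{equation}\label{eq:Cut}
\Bigl|\log P_t(x,y_\Lambda)-\sum_j\log P_t^{B_j}(x_{B_j},y_{B_j})\Bigr|\le\kappa t\sum_j|\partial B_j|.
\end{equation}
It also shows that $z\mapsto\log P_1^\Lambda(z,y)$ is $\kappa$-Lipschitz. Since $P_t^\Lambda=P_1^\Lambda P_{t-1}^\Lambda$, the function $z\mapsto\log P_t^\Lambda(z,y)$ is $\kappa$-Lipschitz for \emph{every} $t\ge1$.

The following standard estimates are proved in Appendix \ref{app:Speed}.

\begin{lem}\label{lem:Speed}
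(a) Cut some disjoint cubes, and run the cut and uncut systems from the same configuration with the same clocks and marks. Let $j\ge e^2bt$ be an integer. A site of such a cube at distance more than $jr$ from its complement has different values in the two systems at time $t$ with probability at most $e^{-j}$. The expected number of disagreements in such a cube of side $\ell$ is at most $C_0t\ell^{d-1}$, with $C_0=C_0(d,r)$.

(b) Let $A_m:=me^{2bm}$. If $F$ is $1$-Lipschitz on $S^\Lambda$ and $|s|\le1/A_m$, then for all $x$
\[
\log P_m^\Lambda(e^{sF})(x)\le sP_m^\Lambda F(x)+A_ms^2N.
\]
\end{lem}

By part (a), uniformly over $1$-Lipschitz $F$,
\begin{equation}\label{eq:Close}
|\pi^x_{m,n}(F)-P_m^\Lambda F(x_\Lambda)|=o(N).
\end{equation}

For a fixed pattern $y\in S^\Lambda$, write $g_k(z):=\log P_k^\Lambda(z,y)$ and $M_k:=\max_zg_k(z)$. The next lemma is the main step.

\begin{lem}\label{lem:Key}
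For every $m\ge1$ and $\epsilon>0$ there is $T$ such that, for every $n$ and every $y\in S^\Lambda$, there are $1\le k\le T-m$ and $x\in S^\Lambda$ with
\[
P_m^\Lambda g_k(x)\ge M_k-\epsilon N.
\]
\end{lem}

\begin{proof}
Choose $0<s\le1/(\kappa A_m)$ with $A_m\kappa^2s\le\epsilon/2$. Then choose an integer $K$ with $c/(Ks)\le\epsilon/2$, and put $T:=1+Km$.

Since $e^{g_{k+m}}=P_m^\Lambda e^{g_k}$, we have $M_{k+m}\le M_k$. The bound \eqref{eq:Lower} holds for cut systems too, so $-cN\le M_k\le0$. Hence some $k\in\{1,1+m,\dots,1+(K-1)m\}$ satisfies $M_{k+m}\ge M_k-cN/K$. Let $x$ maximize $g_{k+m}$. Using $g_k-M_k\le0$ and $s\le1$, and then Lemma \ref{lem:Speed}(b),
\[
-\frac{cN}K\le\log P_m^\Lambda(e^{g_k-M_k})(x)\le\log P_m^\Lambda(e^{s(g_k-M_k)})(x)\le s\bigl(P_m^\Lambda g_k(x)-M_k\bigr)+A_m\kappa^2s^2N.
\]
Divide by $s$.
\end{proof}

We now prove the first assertion of Theorem \ref{thm:Main}. Fix $m$ and $\epsilon$, and take $T$, $k$ and $x$ from Lemma \ref{lem:Key}. Extend $x$ arbitrarily to $\Z^d$. Let $\pi$ be either $P_m^\Lambda(x,\cdot)$ or $\pi^x_{m,n}$. By \eqref{eq:Close}, in both cases
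\begin{equation}\label{eq:Typical}
\pi(g_k)\ge M_k-\epsilon N-o(N).
\end{equation}
The Markov property and \eqref{eq:Cut}, with $J=1$, give
\begin{equation}\label{eq:Sup}
\sup_z\log P_T(z,y_\Lambda)\le\sup_z\log P_k(z,y_\Lambda)\le M_k+o(N).
\end{equation}
Invariance of $\nu$, \eqref{eq:Cut} and \eqref{eq:DV} give
\[
\log\nu(y_\Lambda)\ge\log\nu_n(e^{g_k})-o(N)\ge\pi(g_k)-D(\pi\|\nu_n)-o(N).
\]
Combining the last three displays,
\begin{equation}\label{eq:Key}
\sup_z\log\frac{P_T(z,y_\Lambda)}{\nu(y_\Lambda)}\le D(\pi\|\nu_n)+\epsilon N+o(N).
\end{equation}
The error is uniform in $y$ because $k\le T$. Take $\pi=\pi^x_{m,n}$ and maximize over $y$ to get
\[
\Delta_\infty(\nu)\le\limsup_n\frac1N\sup_xD(\pi^x_{m,n}\|\nu_n)+\epsilon.
\]
Letting $\epsilon\to0$ and $m\to\infty$ yields $\Delta_\infty(\nu)\le\Delta_1(\nu)$. Monotonicity in $\alpha$ finishes the proof of the first assertion.

Now suppose that $\nu$ is forgetful, and let $\epsilon>0$. Since $\Delta_\infty(\nu)=0$ and $\nu$ is invariant, there is $t$ such that, for all large $n$ and all $y$,
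\begin{equation}\label{eq:Sandwich}
0\le\sup_x\log P_t(x,y_\Lambda)-\log\nu(y_\Lambda)\le\epsilon N.
\end{equation}
Let $G_B(y):=\max_{x_B}\log P_t^B(x_B,y_B)$, which lies in $[-c|B|,0]$, and let $f:=\ell^{-d}G_{\Lambda_\ell}$. Partition $\Lambda$ into the cubes of a grid of mesh $\ell$ that it contains, together with $o(N)$ singletons. Maximizing over $x$ in \eqref{eq:Cut} replaces the sum by $\sum_jG_{B_j}(y)$. Averaging over the $\ell^d$ translates of the grid and using \eqref{eq:Sandwich}, we obtain
\[
\limsup_n\frac1N\|\log\nu_n-S_nf\|_\infty\le\epsilon+\kappa t\,\frac{|\partial\Lambda_\ell|}{\ell^d}.
\]
Since $\ell$ is arbitrary, there are local functions $f_j$ for which the left side is at most $2^{-j}$.

We finish with a completeness argument due to Cuneo \cite{Cu}. Choose $n_j$ so large that $u_j:=n_j^{-d}S_{n_j}(f_{j+1}-f_j)$ has $\|u_j\|_\infty\le2^{1-j}$. As $u_j$ is an average of translates of $f_{j+1}-f_j$, we have $\|S_nu_j-S_n(f_{j+1}-f_j)\|_\infty=o(N)$. The function $\phi:=f_1+\sum_ju_j$ is continuous, and for each $J$
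\[
\limsup_n\frac1N\|S_n\phi-S_nf_J\|_\infty\le\sum_{j\ge J}2^{1-j}.
\]
Letting $J\to\infty$ proves \eqref{eq:WG}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:Criteria}}\label{sec:P2}

Consider first (a). Keep $m,\epsilon,T,k,x$ as in the preceding section. For any $x'$, the bound \eqref{eq:Cut} and Jensen's inequality give
\[
\log P_{k+m}(x',y_\Lambda)\ge\pi^{x'}_{m,n}(g_k)-o(N)\ge\pi^x_{m,n}(g_k)-\kappa w(m)N-o(N).
\]
The infimum over $x'$ of $P_t(x',y_\Lambda)$ is nondecreasing in $t$. So \eqref{eq:Typical} and \eqref{eq:Sup} yield
\begin{equation}\label{eq:Ratio}
\sup_{z,z',y}\log\frac{P_T(z,y_\Lambda)}{P_T(z',y_\Lambda)}\le(\epsilon+\kappa w(m))N+o(N).
\end{equation}
Since $\nu(y_\Lambda)\ge\inf_{z'}P_T(z',y_\Lambda)$, we get $\Delta_\infty(\nu)\le\epsilon+\kappa w(m)$, which can be made arbitrarily small.

Next consider (b). For an attractive system use the quantile realization, which preserves order. Let $X^\pm_t$ start from the largest and smallest configurations. Their laws converge monotonically to steady states, and these coincide by assumption. Hence $w(t)\le E X_t^+(0)-EX_t^-(0)\to0$.

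For the other criterion, tile all but $o(N)$ sites of $\Lambda$ by cubes of side $\ell$ and cut them. By Lemma \ref{lem:Speed}(a), the cut laws on one cube started from $x$ and $x'$ are at $W$-distance at most $2C_0t\ell^{d-1}+\ell^d\beta$, where $\beta:=\sup_{x,x'}\|\pi^x_{t,\ell}-\pi^{x'}_{t,\ell}\|_{TV}$. The cut cubes are independent, so they can be coupled separately. A second use of Lemma \ref{lem:Speed}(a) gives $w(t)\le4C_0t/\ell+\beta$. Take $t=t_\ell$ and let $\ell\to\infty$.

For (c) we use a form of the free energy method of Holley \cite{Ho}, see also \cite{Ku,DLR}. Let $\nu$ be Gibbs and $\epsilon>0$. The interaction between a cube and its complement is of smaller order than its volume. So there is $\ell$ such that
\begin{equation}\label{eq:Dec}
|\log\nu(y_B|y_A)-\log\nu(y_B)|\le\epsilon\ell^d
\end{equation}
for all cubes $B$ of side $\ell$ and all finite $A$ disjoint from $B$. Partition $\Lambda$ into such cubes $B_1,\dots,B_J$ and a remainder $B_0$ of size $o(N)$. Given a distribution $\pi$ on $S^\Lambda$, let $d_j$ be the mean relative entropy of its conditional law on $B_j$, given $B_0,\dots,B_{j-1}$, with respect to the marginal of $\nu$ on $B_j$. The chain rule, \eqref{eq:Lower} and \eqref{eq:Dec} give
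\begin{equation}\label{eq:Chain}
D(\pi\|\nu_n)\le\sum_{j\ge1}d_j+\epsilon N+o(N).
\end{equation}

Cut $\Lambda$, and use a realization in which the marks determine the resets. Call $B_j$ \emph{erased} if, during $(0,1]$, each of its sites rings and all rings within distance $r$ of it are resets. This has probability at least some $\eta>0$ that does not depend on $j$ or $n$. Let $E$ be the union of the erased cubes. Given the clocks and marks, the configuration at time one is a function of the initial configuration on $\Lambda\setminus E$. By convexity and data processing, $D(\pi P_1^\Lambda\|\nu_nP_1^\Lambda)$ is at most the mean of $D(\pi_{\Lambda\setminus E}\|\nu_{\Lambda\setminus E})$.

Apply the chain rule to $D(\pi\|\nu_n)$ again, revealing $\Lambda\setminus E$ first and then the erased cubes in order. The term for an erased $B_j$ conditions on a superset of $B_0\cup\dots\cup B_{j-1}$. By convexity and \eqref{eq:Dec} it is at least $(d_j-\epsilon\ell^d)^+$. Therefore
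\[
D(\pi P_1^\Lambda\|\nu_nP_1^\Lambda)\le D(\pi\|\nu_n)-\eta\sum_{j\ge1}(d_j-\epsilon\ell^d).
\]
Invariance and \eqref{eq:Cut} give $\|\log(\nu_nP_1^\Lambda)-\log\nu_n\|_\infty=o(N)$. With \eqref{eq:Chain} we conclude that, uniformly in $\pi$,
\[
D(\pi P_1^\Lambda\|\nu_n)\le(1-\eta)D(\pi\|\nu_n)+2\eta\epsilon N+o(N).
\]
Iterating from a point mass gives $D(P_m^\Lambda(x,\cdot)\|\nu_n)\le(c(1-\eta)^m+2\epsilon)N+o(N)$. Now \eqref{eq:Key}, with $\pi=P_m^\Lambda(x,\cdot)$, shows that $\Delta_\infty(\nu)\le c(1-\eta)^m+3\epsilon$. Let $m\to\infty$ and then $\epsilon\to0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:Var}}\label{sec:P3}

Let $\phi$ and $\psi$ be the potentials that Theorem \ref{thm:Main} provides for $\nu$ and $\theta$. Let $h(\mu)$ be the entropy per site, which is upper semicontinuous on $\mM$. By \eqref{eq:WG},
\[
D(\mu\|\nu)=-h(\mu)-\mu(\phi),\qquad D(\mu\|\theta)=-h(\mu)-\mu(\psi).
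\]
Write $\bar y$ for the periodic extension of $y\in S^\Lambda$. The variational principle for the pressure \cite[Chap.~3]{Ru} states that, for continuous $f$,
\[
\lim_n\frac1N\log\sum_{y\in S^\Lambda}e^{S_nf(\bar y)}=\max_{\mu\in\mM}\bigl(h(\mu)+\mu(f)\bigr).
\]
With $f=\alpha\phi+(1-\alpha)\psi$ and \eqref{eq:WG}, this becomes
\[
\lim_n\frac1N\log\sum_y\nu_n(y)^\alpha\theta_n(y)^{1-\alpha}=\max_{\mu\in\mM}\bigl((\alpha-1)D(\mu\|\theta)-\alpha D(\mu\|\nu)\bigr).
\]
Dividing by $\alpha(\alpha-1)$ proves (a).

For (b), replacing $y$ by the periodic extension of $y_\Lambda$ changes $L_n(f)$ by $o(1)$ uniformly, for each continuous $f$. So it suffices to treat the periodized empirical field. Under the uniform product measure this satisfies the large deviation principle on $\mM$ with rate $\log q-h$ \cite[Sec.~15.5]{Ge}. The density of $\nu_n$ with respect to the uniform distribution is $\exp(N(L_n(\phi)+\log q)+o(N))$. Varadhan's lemma for tilted measures gives the rate $-h(\mu)-\mu(\phi)$, as claimed.

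For (c), let $f$ be a local function, and let $F$ be the sum of its translates that depend only on sites in $\Lambda$. Scale $f$ so that $F$ is $1$-Lipschitz for all $n$. By \eqref{eq:Close} and invariance, $P_m^\Lambda F\le\nu_n(F)+w(m)N+o(N)$. Also $\nu_n\le e^{o(N)}\nu_nP_m^\Lambda$ by \eqref{eq:Cut}. For $0<s\le1/A_m$, inequality \eqref{eq:DV} and Lemma \ref{lem:Speed}(b) then give
\[
s\mu(f)-D(\mu\|\nu)\le s\nu(f)+sw(m)+A_ms^2.
\]
If $D(\mu\|\nu)=0$, divide by $s$, let $s\to0$, and take the infimum over $m$. This gives $\mu(f)\le\nu(f)$ for every local $f$, so $\mu=\nu$.

Finally, let $\mu_\alpha$ attain the extremum in (a). Comparing it with $\nu$,
\[
(\alpha-1)\nu(\phi-\psi)\le\alpha(\alpha-1)R_\alpha(\nu\|\theta)=(\alpha-1)\mu_\alpha(\phi-\psi)-D(\mu_\alpha\|\nu).
\]
Thus $D(\mu_\alpha\|\nu)\to0$ as $\alpha\to1$, and $\mu_\alpha\to\nu$ by compactness and lower semicontinuity. The display also places $\alpha R_\alpha(\nu\|\theta)$ between $\nu(\phi-\psi)=D(\nu\|\theta)$ and $\mu_\alpha(\phi-\psi)$. This completes the proof. \hfill$\Box$

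\section{Main result in one dimension}\label{sec:One}

Say that a system \emph{synchronizes exponentially} if, for some realization and some $C,\gamma>0$,
\begin{equation}\label{eq:Sync}
\sup_{x,x'}\Pr\bigl(X_t^x(0)\ne X_t^{x'}(0)\bigr)\le Ce^{-\gamma t}\qquad\text{for all }t.
\end{equation}
Such a system is $\bar d$-ergodic, and $P_t(x,\cdot)$ converges to its unique steady state for every $x$. No relation between $C$, $\gamma$ and the strength of the interaction is required. For an attractive system, \eqref{eq:Sync} is equivalent to exponential convergence of the one-site marginals, uniformly in $x$.

\begin{thm}\label{thm:One}
Let $d=1$, and let $\nu$ be the steady state of a system that synchronizes exponentially, in discrete or continuous time. Then $\nu$ is Gibbs. More precisely, there is a shift invariant interaction $(\Phi_I)$, indexed by finite intervals, such that
\[
\log\nu(y_J)=\sum_{I\subseteq J}\Phi_I(y_I)
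\]
for every finite interval $J$, and $\|\Phi_I\|_\infty$ decays faster than every power of $|I|$. \hfill$\Box$
\end{thm}

\begin{rem}
An example is the contact process with any infection rate, a positive recovery rate, and spontaneous infection at any rate $h>0$. In its graphical representation, two copies can disagree at a site at time $t$ only if the dual process survives for time $t$ without meeting a spontaneous infection. This has probability at most $e^{-ht}$. Since the system is attractive, its steady state is Gibbs for $d=1$ and weak Gibbs for all $d$.
\end{rem}

\section{Proof of Theorem \ref{thm:One}}\label{sec:P4}

In one dimension, an influence travelling for time $k$ reaches $O(k)$ sites. By \eqref{eq:Ratio}, conditioning on a pattern a fixed long time later can amplify this influence only by $e^{O(\epsilon k)}$, which cannot offset the decay $e^{-\gamma k}$. The role of the dimension is reminiscent of the passage from weak to strong mixing for planar Gibbs fields \cite{MOS}.

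We may assume $\gamma\le1$. Put $v:=\lceil e^2b\rceil r$ and fix $0<\epsilon<\gamma/(16v)$. By \eqref{eq:Ratio} and \eqref{eq:Cut}, we can fix $t\ge2$ such that
\begin{equation}\label{eq:Flat}
P_t^M(z,y_{A})\le e^{\epsilon|M|}P_t^M(z',y_{A})
\end{equation}
for all sufficiently long intervals $M$, all $A\subseteq M$, and all $z,z',y$. The case $A\ne M$ follows from the case $A=M$ by summation. Below, $C$ denotes constants that may depend on the system, $\epsilon$ and $t$, but on nothing else.

Let $\xi_i$ consist of the clock and marks of site $i$ at times $\le0$. These are independent over $i$. Fix a configuration $o$ and use the realization in \eqref{eq:Sync}. Let $Z_i^k$ be the symbol at site $i$ at time $0$ when the interval $[i-vk,i+vk]$ is cut and the system starts from $o$ at time $-k$. By Lemma \ref{lem:Speed}(a), the cut affects this symbol with probability at most $e^{-k}$. Together with \eqref{eq:Sync}, this shows that the law of $Z^k$ converges weakly to $\nu$ and that
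\begin{equation}\label{eq:Approx}
\Pr(Z_i^k\ne Z_i^{k+1})\le Ce^{-\gamma k}.
\end{equation}

Fix a large $k$ and put $\ell:=v(k+1)$. An \emph{experiment} $e$ specifies, for each site $i$, a choice of $Z_i$ as either $Z_i^k$ or $Z_i^{k+1}$, and also a pattern $y_A$ on a finite set. Each $Z_i$ is a function of $\xi_{[i-\ell,i+\ell]}$. Run the system from $Z$ for time $t$ with fresh randomness, and call the result $Y$. For $0\notin A$ and a fixed symbol $y_0$, let
\[
\Gamma(e):=\Pr(Y_0=y_0\mid Y_A=y_A).
\]
We give two bounds on the dependence of $\Gamma$ on $e$.

\medskip\noindent\emph{Changing one choice.} Suppose $e$ and $e'$ differ only in the choice at site $j$. Let $u(z):=P_t(z,y_A)$, and let $H$ be the event $\{Z_j^k\ne Z_j^{k+1}\}$. By Lemma \ref{lem:Local},
\[
|Eu(Z')-Eu(Z)|\le C\,E[u(Z)1_H].
\]
The event $H$ depends only on $\xi_{[j-\ell,j+\ell]}$, and changing these variables affects $Z$ only on $M:=[j-2\ell,j+2\ell]$. Cutting $M$ and its complement changes $4r$ rules. So Lemma \ref{lem:Local} and \eqref{eq:Flat} show that any such change alters $u(Z)$ by a factor at most $Ce^{4\epsilon\ell}$. Conditioning on the other $\xi_i$ and using \eqref{eq:Approx}, we get
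\[
\Bigl|\frac{Eu(Z')}{Eu(Z)}-1\Bigr|\le\eta_k:=Ce^{4\epsilon\ell-\gamma k}.
\]
For large $k$ we have $\eta_k\le1/3$. Applying the bound to both $A$ and $A\cup\{0\}$ yields
\begin{equation}\label{eq:Swap}
|\Gamma(e)-\Gamma(e')|\le3\eta_k.
\end{equation}

\medskip\noindent\emph{Changing the experiment far away.} We claim that if $e$ and $e'$ agree on $(-\infty,n]$, or on $[-n,\infty)$, where $n\ge0$, then
\begin{equation}\label{eq:Far}
|\Gamma(e)-\Gamma(e')|\le(1-\rho_k)^{\lfloor n/4\ell\rfloor},\qquad\rho_k:=C^{-1}e^{-2\epsilon\ell}.
\end{equation}
By symmetry we treat the first case. We may run the final $t$ units of time on a large cut interval $V$ and let $V\uparrow\Z$ at the end. For $i\in V$, let $\chi_i=1$ if all rings of $i$ in $(0,t]$ are resets, and $\chi_i=0$ otherwise. Put $\omega_i:=(\xi_i,\chi_i)$ for $i\in V$ and $\omega_i:=\xi_i$ elsewhere. Since $t\ge2$, prescribing $\chi_i$, with or without $Y_i$, is a $C^{-1}$-feasible constraint. Let $Q$ be the law conditioned on $Y_A=y_A$.

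Consider adjacent blocks $J:=(j-3\ell,j-\ell]$ and $M:=(j-\ell,j+\ell]$ contained in $(0,n]$. Let $V^-$ and $V^+$ be the parts of $V$ to the left and right of $M$. Under $Q$, the density of $(\xi,\chi_{V\setminus M})$, relative to the law of $\xi$ times counting measure, is proportional to $\Pr(\chi_{V\setminus M},\,Y_A=y_A\mid Z)$. Cut $V^-$, $M$ and $V^+$. By Lemma \ref{lem:Local}, this probability is within a factor $C$ of
\[
u^-\cdot P_t^M(Z_M,y_{A\cap M})\cdot u^+,
\]
where $u^\pm$ is the probability of the constraints in the cut system $V^\pm$. Here $u^-$ depends only on $\chi_{V^-}$ and $\xi_{\le j}$, and $u^+$ only on $\chi_{V^+}$ and $\xi_{>j}$. The middle factor is constant up to a factor $e^{2\epsilon\ell}$, by \eqref{eq:Flat}.

It follows that, given $\omega_{>j+\ell}$, the conditional law of $\omega_J$ is at least $C^{-1}e^{-2\epsilon\ell}Q^-$. Here $Q^-$ is the law of $\omega_J$ when $V^-$ is cut and we condition only on the part of the pattern in $V^-$. This law is the same for $e$ and $e'$.

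Let $j':=j-2\ell$ be the midpoint of $J$. Call $J$ \emph{closed} if $\chi_i=1$ for $j'-r<i\le j'+r$. This adds $2r$ constraints, so it has $Q^-$-probability at least $C^{-1}$, by Lemma \ref{lem:Local}. If $J$ is closed, no update in $(0,t]$ reads across the gap between $j'$ and $j'+1$. Given $Z$, the two sides then factorize exactly. The left factor involves only $\xi_{\le j'+\ell}$, and the right factor only $\xi_{>j'-\ell}$. Hence, given $\omega$ on $J$ and on everything to its right, with $J$ closed, the conditional law of $Y_0$ depends only on $\omega_J$. It is the same for $e$ and $e'$.

Now generate $\omega$ under the two experiments from right to left, through $\lfloor n/4\ell\rfloor$ consecutive pairs $(J,M)$. Whatever has been generated so far, the next pair can be coupled so that, with probability at least $\rho_k$, the two copies agree on $J$ and $J$ is closed. At the first such success the conditional laws of $Y_0$ coincide. This proves \eqref{eq:Far}.

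\medskip\noindent\emph{Conclusion.} Let $\Gamma_k(n)$ be the value of $\Gamma$ for $Z=Z^k$ and $A=[1,n]$. Pass from $Z^k$ to $Z^{k+1}$ one site at a time. This is legitimate because $P_t(z,y_A)$ is continuous in $z$ and bounded below. Bound the change at site $0$ by \eqref{eq:Swap}, and the change at each other site by the geometric mean of \eqref{eq:Swap} and \eqref{eq:Far}. Summing,
\[
|\Gamma_{k+1}(n)-\Gamma_k(n)|\le3\eta_k+\frac{16\ell\sqrt{3\eta_k}}{\rho_k}\le Cke^{(4\epsilon v-\gamma/2)k}\le Ce^{-\gamma k/4}.
\]
As $k\to\infty$ the law of $Y$ converges weakly to $\nu P_t=\nu$. So, uniformly in $n$ and $y$,
\[
|\nu(y_0|y_{[1,n]})-\Gamma_k(n)|\le Ce^{-\gamma k/4}.
\]
For large $n$ take $k:=\lfloor\log n/(4v\epsilon)\rfloor$. Then $\rho_k\ge C^{-1}n^{-1/2}$, and \eqref{eq:Far} bounds $|\Gamma_k(n)-\Gamma_k(n-1)|$ by $C\exp(-\sqrt n/(C\log n))$. Therefore
\[
|\nu(y_0|y_{[1,n]})-\nu(y_0|y_{[1,n-1]})|\le Cn^{-\gamma/(16v\epsilon)}.
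\]
These conditional probabilities are at least $e^{-\kappa}$, by Lemma \ref{lem:Local} at time one and invariance. So a bound of the same form holds for their logarithms. Define $\Phi_{\{i\}}(y):=\log\nu(y_i)$ and, for $j>i$,
\[
\Phi_{[i,j]}(y):=\log\nu(y_i|y_{[i+1,j]})-\log\nu(y_i|y_{[i+1,j-1]}).
\]
The identity in the theorem follows by telescoping, and the decay follows because $\epsilon$ was arbitrary. Thus $\Phi$ is absolutely summable. The conditional law of $\nu$ on a finite set, given the rest of $[-n,n]$, converges uniformly to the Gibbs specification with energy $-\sum_I\Phi_I$. Martingale convergence gives the DLR equations. \hfill$\Box$

\section{Concluding remarks}\label{sec:End}

For systems with positive rates, relaxation of the relative entropy per site is enough to give a nonequilibrium steady state a thermodynamic formalism, including the variational characterization of \cite{An}.

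Several questions are not settled here. We do not know whether uniqueness of the steady state alone implies forgetfulness when the system is not attractive. Forgetfulness allows phase coexistence, but we have not verified it for the low noise phases of Toom's rule. Our arguments use positivity and single-site updates, so they do not cover conservative or kinetically constrained dynamics. Finally, one would expect the interaction in Theorem \ref{thm:One} to decay exponentially.

\appendix

\section{Proof of Lemma \ref{lem:Local}}\label{app:Local}

It suffices to work in a large finite volume with the outside frozen, since these systems converge to the infinite one. For each site, take as reference measure the law of its clock times counting measure on the outcomes of its rings. The density of the joint history is then the product, over all rings, of the probabilities of their outcomes. Each factor lies in $[\delta,1]$.

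Fix a site $i$, and let $\zeta$ denote the histories of all other sites. Let $J_j$ be the number of rings at $j$, and $K_i:=\sum_{0<|j-i|\le r}J_j$. Consider the product of the factors belonging to rings within distance $r$ of $i$, including those at $i$, times the indicator of the constraint at $i$. Let $z(\zeta)$ be its integral over the history of $i$. No other factor or constraint involves the history, rule or initial symbol of $i$. The factors at $i$ itself, with the indicator, integrate to a number in $[a,1]$. Hence
\begin{equation}\label{eq:z}
a\delta^{K_i}\le z(\zeta)\le1.
\end{equation}

Let $Q$ be the law conditioned on all the constraints. For either type of clock, the unconditioned mean of $e^{\lambda J_i}$ is at most $\exp(te^\lambda)$ when $\lambda>0$. By \eqref{eq:z},
\[
E_Q[e^{\lambda J_i}\mid\zeta]\le a^{-1}\delta^{-K_i}\exp(te^\lambda).
\]
Take $\lambda:=2b\log(1/\delta)$, apply Jensen's inequality, and average over $\zeta$. The finite number $\bar J:=\max_jE_QJ_j$ then satisfies
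\[
\bar J\le\lambda^{-1}\bigl(\log(1/a)+te^\lambda\bigr)+\bar J/2.
\]
So $E_QK_i\le b\bar J$ is at most a constant multiple of $t+\log(1/a)$.

Let $z'$ be the analog of $z$ after the change at $i$. The ratio of the new probability to the old one is
\[
E_Q[z'/z]\ge aE_Q\delta^{K_i}\ge a\delta^{E_QK_i}.
\]
This gives one of the required bounds. Exchanging the two systems gives the other. \hfill$\Box$

\section{Proof of Lemma \ref{lem:Speed}}\label{app:Speed}

For (a), let $B$ be one of the cubes. If a site of $B\setminus\partial B$ disagrees, then it has rung, and some site within distance $r$ disagreed just before its last ring. A disagreement at distance more than $jr$ from the complement thus requires $j$ rings at strictly decreasing times, along a path with steps of length at most $r$. In discrete time this is impossible for $j>t$. In continuous time the expected number of such sequences is at most $(bt)^j/j!$, which is at most $e^{-j}$ for $j\ge e^2bt$. At most $2dr\ell^{d-1}$ sites of $B$ have distance in $(jr,(j+1)r]$ from the complement. Summing over $j$ gives the second claim.

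For (b), couple two copies of the cut system with the same clocks and marks. Each disagreement is read by at most $b$ sites. So the expected Hamming distance grows by a factor at most $e^{bu}$ in time $u$, and $P_u^\Lambda F$ is $e^{bu}$-Lipschitz.

In discrete time, each step draws from a product measure on $N$ sites. By the bounded differences inequality, each step contributes at most $s^2Ne^{2bm}/8$ to the logarithmic moment generating function.

In continuous time, $P^\Lambda_{m-u}F(X_u)$, for real $u\in[0,m]$, is a martingale. Its jumps have size at most $e^{bm}$ and occur at rate at most $N$. Since $e^x-1-x\le x^2$ for $|x|\le1$, its logarithmic moment generating function at $s$ grows at rate at most $Ns^2e^{2bm}$. In both cases the total over time $m$ is at most $A_ms^2N$. \hfill$\Box$

\section{A forgetful steady state on $\Z^2$ that is not Gibbs}\label{app:Example}

The mechanism is a hidden phase transition, as in \cite{EFS}. Time is discrete. Each site $i$ carries a spin $\sigma_i\in\{\pm1\}$, a variable $u_i\in\{-1,0,1\}$, and a variable $e_{ij}\in\{\pm1\}$ for each of its north and east neighbors $j$. Given the old spins $\sigma$, the new variables are drawn independently as follows. The new spin is uniform. The new $e_{ij}$ has probabilities proportional to $\exp(\beta e_{ij}\sigma_i\sigma_j)$. The new $u_i$ is $0$ with probability $1/2$, and otherwise has probabilities proportional to $\exp(2\beta u_i\sigma_i)$. The rule is strictly positive. With the obvious realization all copies coincide after two steps, so \eqref{eq:Sync} holds.

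Let $\beta$ exceed the critical inverse temperature of the planar Ising model, and let $m^*>0$ be its spontaneous magnetization. In the steady state, condition on the following event in $V=[-n,n]^2$. All new spins equal $1$, $e_{ij}=1$ on all bonds inside $V$, $u_i=0$ at all interior sites other than the origin, and $u_i=1$ at all boundary sites.

The old spins in $V$ then follow the Ising model at inverse temperature $\beta$ with field $2\beta$ on the boundary sites. By monotonicity in the field, this dominates the model with plus boundary condition. So the conditional mean of $u_0$ is at least $\frac12m^*\tanh(2\beta)$. If instead $u_i=-1$ on the boundary, it is at most $-\frac12m^*\tanh(2\beta)$.

The two events fix all variables in $[-n+1,n-1]^2$ other than $u_0$, to the same values. For a Gibbs measure the difference between the two conditional means would therefore tend to zero as $n\to\infty$. Hence this steady state is not Gibbs. \hfill$\Box$

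\end{document}
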